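# On the Limits of Coordinate-wise Weighted $\ell_2$ Regularization in Overparameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized ridge regression with $p>n$ features and one penalty per feature. For uncorrelated features, Wu and Xu showed that the asymptotic prediction risk is minimized by weighting each coefficient by its inverse second moment. We determine how far this result extends to correlated features, with both covariances known. If the correlation matrix of the coefficients has condition number $\kappa$, their rule is within a factor $(\kappa+1)^2/(4\kappa)$ of the best diagonal weighting, and we prove that **every smaller factor is NP-hard to achieve**. We also find the thresholds in terms of the condition number $\kappa_x$ of the features. For large $\kappa_x$ and bounded signal correlation, the best polynomial-time factor is $\Theta(\kappa_x)$, again attained by their rule. For $\kappa_x=1+\varepsilon$ it is $1+\Theta(\varepsilon^4)$, which every stationary point of the risk attains but their rule does not. In particular, exact optimization is NP-hard under arbitrarily weak feature correlation.

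## 1 Introduction

Consider the linear model
$$y_i=x_i^\top\beta_\star+\epsilon_i,\qquad i=1,\dots,n,$$
in dimension $p>n$. Here $x_i=\Sigma_x^{1/2}z_i/\sqrt n$, the vector $z_i$ has i.i.d. standardized entries with bounded 12th moment, the noise has variance $\sigma^2$, and $\mathbb E\beta_\star\beta_\star^\top=\Sigma_\beta$. Wu and Xu [WX20] computed the limiting prediction risk of
$$\hat\beta_\lambda=(X^\top X+\lambda\Sigma_w)^\dagger X^\top y$$
and minimized it over the weighting matrix $\Sigma_w\succ0$.

Their Assumption 2 requires $\Sigma_w$ to be diagonal in a basis that also diagonalizes $\Sigma_x$. In that basis the optimum is $\Sigma_w=\operatorname{Diag}(\Sigma_\beta)^{-1}$, both for the tuned risk and for the ridgeless bias [WX20, Theorems 10 and 8]. We call this choice the *diagonal rule*.

When each feature receives its own penalty, the basis is fixed in advance and the features are usually correlated in it. The diagonal rule is then still available, but need not be optimal. One would like a replacement that takes the correlations into account. We show what any efficient replacement can achieve.

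- **Exact Threshold for Correlated Signals.** If the signal correlation matrix has condition number $\kappa$, the diagonal rule loses at most the Kantorovich factor $(\kappa+1)^2/(4\kappa)$ (Section 4). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method guarantees a smaller constant, for any $\kappa>1$ and any rational aspect ratio $p/n>1$ (Section 5).
- **Strongly Correlated Features.** With bounded signal correlation, the rule loses a factor $O(\kappa_x)$, and a loss of this order is unavoidable (Section 5).
- **Weakly Correlated Features.** For $\kappa_x=1+\varepsilon$ the rule can have relative error of order $\varepsilon^2$. We reduce this to $O(\varepsilon^4)$ and show that the exponent 4 is optimal (Section 6).

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $D=\operatorname{Diag}(\Sigma_\beta)$ for the diagonal part of $\Sigma_\beta$, and $K(\kappa)=(\kappa+1)^2/(4\kappa)$.

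## 2 Related Works

**Asymptotics of Ridge Regression.** We use the risk formula of [WX20]. Related formulas appear in [DW18, HMRT22, RMR21], and [PDT24] enlarges the admissible range of negative $\lambda$.

**Optimal Weighting.** Generalized ridge regression goes back to [HK70]. Optimal weights are known in three situations:

- The features are uncorrelated in the basis of the weighting [WX20, YH22].
- The coefficients are uncorrelated and the features are arbitrary [IL20].
- The weighting is an unrestricted matrix, in which case the Bayes choice $\Sigma_\beta^{-1}$ is optimal [JBP24].

Outside these cases, per-feature penalties are commonly tuned by gradient methods [FS18, MCP23]. To our knowledge, no approximation threshold was known.

**Misspecified Covariance.** The Kantorovich constant is the classical bound on the cost of linear prediction with a wrong covariance [Cle71]. The first part of Proposition 2 adapts that argument. Our contribution is the matching computational lower bound.

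**Computational Hardness.** Sparse regression is NP-hard [Nat95] and hard to approximate [FKT15]. Our Theorem 4 follows these works in reducing from a covering problem. Sharma [Sha26] proves hardness results for tuning on a given validation set, including for the Lasso. In our problem the population is known and the penalty is quadratic. The model for results showing that a trivial algorithm is optimal is [Hås01].

## 3 Setup and Assumptions

An *instance* is a tuple $(\Sigma_x,\Sigma_\beta,\sigma^2,n)$ with $\Sigma_x\succ0$, $\Sigma_\beta\succeq0$, $D\succ0$ and $p>n$. For a diagonal matrix $P\succ0$, define
$$E=(I+\Sigma_x^{1/2}P\Sigma_x^{1/2})^{-1},\qquad T=I-E,$$
$$b(P)=\|E\Sigma_x^{1/2}\Sigma_\beta^{1/2}\|_F^2,\qquad v(P)=\operatorname{tr}T^2,$$
and
$$R(P)=\frac{n\sigma^2+b(P)}{n-v(P)},\tag{1}$$
with $R(P)=\infty$ if $v(P)\ge n$.

This is the risk formula of [WX20, Theorem 1] in matrix form. The correspondence is
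$$P=m\,\Sigma_w^{-1},\qquad \lambda m=1-\operatorname{tr}T/n,$$
where $m$ is their Stieltjes transform $m(-\lambda)$. Their theorem identifies (1) with the limiting prediction risk for $M$ block-diagonal copies of the instance and $Mn$ samples, as $M\to\infty$, for all $\lambda$ above an explicit negative number. The ridgeless estimator corresponds to $\operatorname{tr}T=n$.

Let $\mathrm{OPT}=\inf_P R(P)$ over diagonal $P\succ0$. This allows both signs of $\lambda$. The good solutions in our reductions have $\lambda\ge0$, so the lower bounds also hold if negative $\lambda$ is excluded.

Rescaling the features by a positive diagonal $S$ maps $(\Sigma_x,\Sigma_\beta,P)$ to $(S\Sigma_xS,\,S^{-1}\Sigma_\beta S^{-1},\,S^{-1}PS^{-1})$ and preserves (1). We therefore measure correlation in a scale-free way.

**Definition 1.** Let $\kappa_x$ be the smallest condition number of $S\Sigma_xS$ over positive diagonal $S$. Let $\kappa_\beta\in[1,\infty]$ and $L$ be the condition number and the largest eigenvalue of $D^{-1/2}\Sigma_\beta D^{-1/2}$.

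The setting of [WX20, Section 6] is $\kappa_x=1$, and the boundedness conditions there make $L$ a constant.

For computational statements, instances have rational entries. We say that approximation within $\rho$ is NP-hard if, given an instance and a number $r$, it is NP-hard to distinguish $\mathrm{OPT}\le r$ from $\mathrm{OPT}>\rho r$. The function $R$ is rational and can be evaluated exactly. Such a statement therefore rules out finding $P$ with $R(P)\le\rho\,\mathrm{OPT}$ in polynomial time, unless $\mathrm P=\mathrm{NP}$.

## 4 Risk of the Diagonal Rule

We use the diagonal rule with $\lambda=\sigma^2$. It corresponds to $P_0=D/\tau$, where $\tau>0$ is the unique solution of
$$n\sigma^2/\tau+\operatorname{tr}T(D/\tau)=n.\tag{2}$$

**Proposition 2.** *For every instance,*
$$R(P_0)\le K(\kappa_\beta)\cdot\mathrm{OPT}\qquad\text{and}\qquad R(P_0)\le\kappa_x\min(\kappa_x,L)\cdot\mathrm{OPT}.$$

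Taking $\kappa_x=1$ recovers the optimality result of Wu and Xu. The penalty $\sigma^2D^{-1}$ uses neither $\Sigma_x$ nor the off-diagonal entries of $\Sigma_\beta$, so one might expect a method that sees both matrices to have a better guarantee.

## 5 Optimality of the Diagonal Rule

### 5.1 Correlated signals

Our main result shows that the first bound of Proposition 2 cannot be improved.

**Theorem 3.** *Fix $\kappa>1$, $1\le\rho<K(\kappa)$ and a rational $\gamma>1$. There is $\delta>0$ with the following property. Fix any rational $\sigma^2\in[0,\delta]$, and consider instances with $p=\gamma n$, $\kappa_\beta\le\kappa$, and the spectra of $\Sigma_x$ and $\Sigma_\beta$ in $[\delta,1/\delta]$. It is NP-hard to distinguish the following cases:*

- *Some diagonal $\Sigma_w\succ0$ has ridgeless risk at most $1$.*
- *$\mathrm{OPT}>\rho$.*

Thus, if $\mathrm P\neq\mathrm{NP}$, the best polynomial-time approximation factor is exactly $K(\kappa)$. With $\sigma=0$, the same threshold holds for minimizing the ridgeless bias. Letting $\kappa$ grow rules out every constant factor in general. The spectra of the hard instances are bounded independently of $p$, as in [WX20].

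The idea can be seen with three features, $x+y$, $x-y$ and $x$, built from independent variables $x$ and $y$. The first two carry correlated coefficients, which put $\kappa$ times more signal on $x$ than on $y$. Any weighting of these two features treats $x$ and $y$ symmetrically, and near the interpolation threshold this costs a factor $K(\kappa)$. The third feature carries no signal of its own, but penalizing it lightly removes the loss. The reduction attaches such a triple to each constraint of a satisfiability problem, and makes the third feature usable only when the constraint is satisfied.

### 5.2 Strongly correlated features

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every sufficiently large $\kappa$, approximation within $c\kappa$ is NP-hard on noiseless instances with $\kappa_x\le\kappa$ and $L\le4$.*

On this class, Proposition 2 gives the factor $4\kappa$. The diagonal rule is therefore optimal up to an absolute constant.

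## 6 Weakly Correlated Features

Close to the setting of Wu and Xu, the rule can be improved. Write $u_i=1/(1+P_{ii})$. Then $b$ and $v$ extend smoothly to $u\in[0,1]^p$. Call $u$ *stationary* if $R(u)<\infty$ and $\nabla R(u)\cdot(u'-u)\ge0$ for all $u'\in[0,1]^p$.

**Theorem 5.** *There are absolute constants $\varepsilon_0,C_0>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0]$. If $\kappa_x\le1+\varepsilon$, every stationary point has risk at most $(1+C_0\varepsilon^4)\,\mathrm{OPT}$. A weighting with this guarantee can be found in polynomial time.*

**Theorem 6.** *There are absolute constants $\varepsilon_0,c>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$, approximation within $1+c\varepsilon^4$ is NP-hard on instances with $\kappa_x\le1+\varepsilon$. This holds even for a deterministic signal, $\Sigma_\beta=\beta_\star\beta_\star^\top$.*

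Hence exact optimization over the class $\kappa_x\le\kappa$ has a closed-form solution for $\kappa=1$ and is NP-hard for every $\kappa>1$.

**Remark.** The diagonal rule does not reach the rate $\varepsilon^4$, even with tuned $\lambda$. Take $p=4$, $n=2$, $\sigma=0$ and $\beta_\star=(1,1,1,-1)$, and let $\Sigma_x$ consist of two blocks $\left(\begin{smallmatrix}1&\varepsilon\\ \varepsilon&1\end{smallmatrix}\right)$. For $P=\operatorname{diag}(t,t,t',t')$, the function $v$ is symmetric in $(t,t')$, and
$$b=\frac{2(1+\varepsilon)}{(1+t(1+\varepsilon))^2}+\frac{2(1-\varepsilon)}{(1+t'(1-\varepsilon))^2}.$$
The rule imposes $t=t'$. At $\varepsilon=0$ its risk is $2/(1+2t-t^2)$, so the tuned $t$ tends to $1$ as $\varepsilon\to0$. At the tuned point, the derivative of $R$ in the direction $(1,-1)$ is $-(\frac12+o(1))\varepsilon$, and the second derivative is bounded nearby. The rule therefore has relative error $\Omega(\varepsilon^2)$.

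## 7 Conclusion

We have determined how far the optimal weighting of Wu and Xu extends beyond uncorrelated features. In terms of signal correlation, their rule has exactly the best guarantee available in polynomial time. In terms of feature correlation, it has the best order when $\kappa_x$ is large and $L\le4$, and it can be improved to precisely fourth order when $\kappa_x$ is near one.

These are worst-case statements about the asymptotic risk (1) and about diagonal weightings. They do not apply to unrestricted weighting matrices. For large $\kappa_x$ and unbounded $L$, we only locate the threshold between $c\kappa_x$ and $\kappa_x^2$.

## A Proofs omitted in Section 4

Throughout the appendices, $C=\Sigma_x^{-1}$ and $Q=(C+P)^{-1}$. Then $E=C^{1/2}QC^{1/2}$ and $b=\operatorname{tr}(\Sigma_\beta QCQ)$.

### A.1 Proof of Proposition 2

**First bound.** Assume $\kappa_\beta<\infty$. Put $A=\Sigma_x^{1/2}\Sigma_\beta\Sigma_x^{1/2}$, $A_0=\Sigma_x^{1/2}D\Sigma_x^{1/2}$ and $\ell=L/\kappa_\beta$. Then $\ell A_0\preceq A\preceq LA_0$ and $\ell\le1\le L$.

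Equip $\mathbb R\times\mathbb R^{p\times p}$ with the inner product
$$\langle(c,M),(c',M')\rangle=cc'+\operatorname{tr}(MA_0M'^\top).$$
The operator $\mathcal G(c,M)=(c,MAA_0^{-1})$ is self-adjoint, with spectrum in $[\ell,L]$.

Fix $P$ with $s=n-v(P)>0$, and let $z=(\sigma\sqrt n,E)$. Then $\langle z,\mathcal Gz\rangle=sR(P)$. Use the subscript $0$ for the same quantities at $P_0$. We have $s_0>0$ because $\operatorname{tr}T_0^2<\operatorname{tr}T_0\le n$. From $E_0A_0=\tau T_0$ and (2),
$$\langle z_0,z\rangle=n\sigma^2+\tau\operatorname{tr}(T_0E)=\tau\big(n-\operatorname{tr}(T_0T)\big)\ge\tau\frac{s_0+s}{2}\ge\tau\sqrt{s_0s}.$$
The same identity gives $\langle z_0,z_0\rangle=\tau s_0$. The Cauchy–Schwarz and Kantorovich inequalities now yield
$$\tau^2s_0s\le\langle z,\mathcal Gz\rangle\langle z_0,\mathcal G^{-1}z_0\rangle\le\langle z,\mathcal Gz\rangle\,\frac{K(\kappa_\beta)\langle z_0,z_0\rangle^2}{\langle z_0,\mathcal Gz_0\rangle}=\tau^2s_0s\,K(\kappa_\beta)\frac{R(P)}{R(P_0)}.$$

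**Second bound.** Rescale so that $I\preceq C\preceq\kappa_xI$. The matrix $(QCQ)^{-1}=C+2P+PC^{-1}P$ lies between $G$ and $\kappa_xG$, where $G=I+2P+P^2/\kappa_x$ is diagonal.

Let $b_D$ and $R_D$ denote $b$ and $R$ with $\Sigma_\beta$ replaced by $D$. Since $\operatorname{tr}(\Sigma_\beta G^{-1})=\operatorname{tr}(DG^{-1})$ and $\Sigma_\beta\preceq LD$, we have
$$b_D/\kappa_x\le b\le\min(\kappa_x,L)\,b_D.$$
The same inequalities hold between $R_D$ and $R$. The first bound, applied with $\Sigma_\beta=D$, shows that $P_0$ minimizes $R_D$. Combining these facts proves the claim. ∎

## B Proofs omitted in Section 5

### B.1 Preliminaries

We use two standard consequences of the PCP theorem [ALM+98].

**Fact 1 (label cover [Raz98, Fei98]).** For every $\theta>0$ there are integers $q,d$ for which the following is NP-hard. The input is a simple graph with degrees in $[1,d]$ and, for each edge, a set of accepted pairs of labels from $\{1,\dots,q\}$. One must decide whether some labeling of the vertices satisfies every edge, or every labeling satisfies at most a $\theta$ fraction.

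**Fact 2 (cubic graphs [CC06, BK99]).** There is $c_*\in(0,1)$ for which the following are NP-hard, given a 3-regular graph with $N$ edges and an integer $k$:

- (a) deciding whether the minimum vertex cover has size at most $k$ or at least $k+c_*N$;
- (b) deciding whether the maximum cut has size at least $k$ or at most $k-c_*N$.

Set $\Psi_r=b/r+v$. This quantity is additive over block-diagonal instances, and
$$R(P)\le r\iff n\sigma^2/r+\Psi_r(P)\le n.\tag{3}$$

We first build singular feature covariances $H^\top H$. Call the columns $h_j$ of $H$ *atoms*. For $w\in[0,\infty)^p$, define
$$E_w=\Big(I+\sum_jw_jh_jh_j^\top\Big)^{-1},\qquad b^H(w)=\|E_wH\Sigma_\beta^{1/2}\|_F^2,\qquad v^H(w)=\|I-E_w\|_F^2,$$
and $\Psi_r^H=b^H/r+v^H$. For $z\neq0$ and $w_j>0$,
$$\frac1{z^\top E_wz}=\min_{\langle\zeta,z\rangle=1}\zeta^\top E_w^{-1}\zeta,\qquad\|E_wh_j\|^2\le h_j^\top E_wh_j\le\frac1{w_j}.\tag{4}$$
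The identity is Cauchy–Schwarz, and the inequalities follow from $E_w\preceq(I+w_jh_jh_j^\top)^{-1}\preceq I$.

**Lemma 7.** *Let $\Sigma_x=H^\top H+\delta I$ with $0<\delta\le1$.*

*(a) For every $P$, the weights $w_j=P_{jj}/(1+\delta P_{jj})$ satisfy*
$$v(P)\ge v^H(w),\qquad b(P)\ge b^H(w)-2\sqrt\delta\,\|H\|\operatorname{tr}\Sigma_\beta.$$

*(b) For $P=\operatorname{diag}(w)$, the numbers $b$, $v$, $\operatorname{tr}T$ differ from $b^H$, $v^H$, $\operatorname{tr}(I-E_w)$ by $O(\delta p)$. The constant depends only on upper bounds for $\|H\|$, $\|\Sigma_\beta\|$ and $\|w\|_\infty$.*

*Proof.* For any matrix $G$ with $p$ columns, let $\Sigma=G^\top G$, $\tilde E=(I+GPG^\top)^{-1}$ and $Y=(I+P\Sigma)^{-1}$. Then $\tilde EG=GY$, so
$$\|\tilde EG\Sigma_\beta^{1/2}\|_F^2=\operatorname{tr}(Y^\top\Sigma Y\Sigma_\beta),\qquad\operatorname{tr}(I-\tilde E)^j=\operatorname{tr}(I-Y)^j\quad(j=1,2).$$
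These quantities depend on $G$ only through $\Sigma$. Also $Y=I-PG^\top\tilde EG$ has norm at most $1+\|P\|\|\Sigma\|$. The resolvent identity then gives (b).

For (a), take $G=\binom{H}{\sqrt\delta I}$. By the Woodbury formula, the upper left block of $\tilde E$ is
$$I-H(P^{-1}+\delta I+H^\top H)^{-1}H^\top=E_w.$$
This proves the bound on $v$. The upper block of $\tilde EG$ is $E_wH+\sqrt\delta\tilde E_{12}$, with $\|\tilde E_{12}\|\le1$. Multiplying by $\Sigma_\beta^{1/2}$ and expanding the squared norm proves the bound on $b$. ∎

### B.2 Proof of Theorem 3

By decreasing $\kappa$ slightly, assume it is rational. Write $K=K(\kappa)$ and $g=1+1/\kappa$, so that $g/K=4/(\kappa+1)$. Fix $r\in(\rho,K)$. Let $\theta\le1/13$ be a small positive rational, to be chosen last in terms of $\kappa$ and $r$. Constants in $O(\theta)$ depend only on $\kappa$.

**Step 1: construction.** Take an instance from Fact 1 and set $t=\lceil q^2/\theta^2\rceil$. Replace each vertex by $t$ copies, and each edge by a complete bipartite graph carrying the same constraint. This preserves the largest satisfiable fraction, as one sees by choosing a random copy of each vertex.

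The new graph is simple, with vertex set $V$, $N$ edges and degrees in $[t,td]$. Hence $|V|\le2\theta^2N/q^2$. Put
$$\eta=\frac{\theta}{300Kq^2td},\qquad n_0=2N+|V|.$$
Taking disjoint copies of the graph if needed, assume $\theta\eta N\ge1$.

The atoms lie in a space with an orthonormal basis consisting of $x_e,y_e$ for each edge $e$ and $s_i,\xi_i$ for each vertex $i$. There are four kinds:

1. *Pair atoms* $x_e+y_e$ and $x_e-y_e$. Their coefficients have covariance $\frac1{4\eta}\left(\begin{smallmatrix}\kappa+1&\kappa-1\\ \kappa-1&\kappa+1\end{smallmatrix}\right)$.
2. Atoms $s_i$, whose coefficients have variance $1/(\theta\eta)$.
3. *Label atoms* $\ell_{i,a}=s_i/\eta-a\xi_i$, for $a=1,\dots,q$.
4. *Edge atoms* $x_e+\ell_{i,a}+\ell_{j,a'}$, for each edge $e=(i,j)$ and each pair $(a,a')$ it accepts.

All other entries of $\Sigma_\beta$ are zero for now. Each row and column of $H$ has a bounded number of nonzero entries, all bounded. So $\|H\|$ is bounded independently of $N$.

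The matrix $H\Sigma_\beta H^\top$ is diagonal. Its entries $A_z$ at $z=x_e,\,y_e,\,s_i,\,\xi_i$ are $\kappa/\eta,\ 1/\eta,\ 1/(\theta\eta),\ 0$. Summing over basis vectors,
$$\Psi_r^H(w)=\sum_z\Big(\frac{A_z}{r}\|E_wz\|^2+\|z-E_wz\|^2\Big).\tag{5}$$

**Step 2: a satisfying labeling gives good weights.** Let $i\mapsto a_i$ satisfy every edge. Assign weight $1/(2\eta)$ to each pair atom, $(\kappa-1)/\eta$ to each edge atom that agrees with the labeling, $\omega$ to each $\ell_{i,a_i}$, and zero to the rest.

Let $Z$ be the orthogonal complement of the atoms $\ell_{i,a_i}$. On $Z$, the quadratic form of $E_w^{-1}$ is
$$\|\zeta\|^2+\frac1\eta\sum_e\big(\kappa\langle\zeta,x_e\rangle^2+\langle\zeta,y_e\rangle^2\big).$$
The atoms $\ell_{i,a_i}$ are mutually orthogonal and have norm at least one. Block inversion therefore gives $\|E_w-E_\infty\|=O(1/\omega)$, uniformly in $N$. Here $E_\infty$ multiplies $x_e$ by $\eta/(\kappa+\eta)$ and $y_e$ by $\eta/(1+\eta)$. On the plane of $s_i,\xi_i$, it is the orthogonal projection onto $\xi_i+a_i\eta s_i$.

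At $E_\infty$, each edge contributes
$$\frac\kappa{\kappa+\eta}+\frac1{1+\eta}\in[2-g\eta,\ 2-g\eta+2\eta^2]$$
to both $\Psi_1^H$ and $\operatorname{tr}(I-E_\infty)$. Each vertex contributes $1$ to the trace. Since $\|E_\infty s_i\|\le q\eta$, it contributes at most $1+q^2\eta/\theta$ to $\Psi_1^H$.

Take $\omega$ to be a large constant, and replace the zero weights by a small positive constant. Using $\eta\le\theta$ and the bound on $|V|$, we obtain positive weights, bounded independently of $N$, with
$$\Psi_1^H(w)\le n_0-(g-5\theta)\eta N,\qquad\big|\operatorname{tr}(I-E_w)-(n_0-g\eta N)\big|\le3\theta\eta N.\tag{6}$$

**Step 3: good weights give a good labeling.** Suppose every labeling satisfies at most $\theta N$ edges. We claim that for all $w\ge0$,
$$\Psi_r^H(w)\ge n_0-\Big(\frac{rg}{K}+O(\theta)\Big)\eta N.\tag{7}$$
We may assume $\Psi_r^H(w)\le n_0$. Write $E=E_w$ and define
$$\alpha_e=\frac{x_e^\top Ex_e}{r\eta},\qquad\alpha_e'=\frac{y_e^\top Ey_e}{r\eta},\qquad c_{ij}=\frac{s_i^\top E\xi_j}{\eta},$$
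$$g_e=2(\alpha_e+\alpha_e')-\kappa\alpha_e^2-\alpha_e'^2\le g\le2.$$

In (5), use $\|z-Ez\|^2\ge1-2z^\top Ez$ for $z=x_e,y_e,s_i$. The terms for $x_e$ and $y_e$ sum to at least $2-r\eta g_e$. The term for $s_i$ is at least $1-r\theta\eta+\frac{\eta}{r\theta}\sum_jc_{ij}^2$. Hence
$$\Psi_r^H(w)\ge n_0-r\eta\sum_eg_e-r\theta\eta|V|+\frac{\eta}{r\theta}\sum_{i,j}c_{ij}^2+\sum_i\|(I-E)\xi_i\|^2.\tag{8}$$
Since $\Psi_r^H(w)\le n_0$, $g_e\le2$ and $|V|\le2N$, it follows that
$$\sum_{i,j}c_{ij}^2\le4K^2\theta N,\qquad\sum_i\|(I-E)\xi_i\|^2\le4K\eta N.\tag{9}$$

Let $W_e$ be the total weight of the edge atoms of $e$. Call $e$ *light* if $W_e\le\theta/(3K\eta)$, and *heavy* otherwise.

*Light edges have small $g_e$.* Let $w_\pm$ be the weights of the pair atoms of $e$. The form
$$\phi(x,y)=x^2+y^2+w_+(x+y)^2+w_-(x-y)^2$$
is symmetric in $x$ and $y$. Let $\mu=\min_y\phi(1,y)=\min_x\phi(x,1)$.

In (4), testing with vectors in the span of $x_e,y_e$ gives $1/(x_e^\top Ex_e)\le\mu+W_e$. Discarding all terms other than $\phi$ gives $1/(y_e^\top Ey_e)\ge\mu$. Together these imply
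$$\alpha_e'\le\alpha_e(1+W_er\eta\alpha_e').$$

If $\alpha'_e>3$, then $g_e<0$. Otherwise, for a light edge, $\alpha''=\alpha_e'/(1+\theta)$ satisfies $\alpha''\le\alpha_e$. With $S=\alpha_e+\alpha''$, this gives $\kappa\alpha_e^2+\alpha''^2\ge(\kappa+1)S^2/4$, and so
$$g_e\le2(1+\theta)S-\frac{\kappa+1}{4}S^2\le(1+\theta)^2\frac gK.\tag{10}$$

*Few edges are heavy.* Call $e=(i,j)$ *exceptional* if $\max(|c_{ij}|,|c_{ji}|)>1/10$, or if one of its endpoints $i'$ has $\|(I-E)\xi_{i'}\|>1/(20q)$. By (9), the number of exceptional edges is at most
$$400K^2\theta N+1600Kq^2td\,\eta N=O(\theta)N.$$

Give each vertex $i$ a label nearest to $c_{ii}$. Let $e=(i,j)$ be heavy and not exceptional. One of its edge atoms, say $h=x_e+\ell_{i,a}+\ell_{j,a'}$, has weight at least $\theta/(3Kq^2\eta)\ge100$. By (4), $|\xi_i^\top Eh|\le1/10$. On the other hand,
$$\xi_i^\top Eh=c_{ii}-a+c_{ji}-\big\langle(I-E)\xi_i,\ x_e-a\xi_i-a'\xi_j\big\rangle.$$
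Each of the last two terms has absolute value at most $1/10$. Thus $|c_{ii}-a|\le3/10$, and $i$ receives the label $a$. Likewise $j$ receives $a'$, so $e$ is satisfied.

At most $\theta N$ edges are satisfied, so only $O(\theta)N$ edges are heavy. With (10), this gives $\sum_eg_e\le(g/K+O(\theta))N$. Substituting in (8) proves (7).

**Step 4: the final instance.** Let $p_1$ be the number of atoms, and let $n_1=\lceil n_0-(g-8\theta)\eta N\rceil$. Take $\Sigma_x=H^\top H+\delta I$ and add $\delta I$ to $\Sigma_\beta$.

Choose an integer $n\ge n_1$ of order $N$ such that $\gamma n$ is an integer and $(\gamma-1)n\ge p_1+N$. Append uncorrelated features of unit variance, with uncorrelated coefficients:

- $n-n_1$ *strong* features, with coefficient variance $1/\delta$;
- enough *weak* features, with coefficient variance $\delta$, to reach $p=\gamma n$. There are at least $N$ of these.

The correlation matrix of the coefficients has its spectrum in $[\frac2{\kappa+1},\frac{2\kappa}{\kappa+1}]$, so $\kappa_\beta\le\kappa$. The spectral bounds in the theorem hold for small $\delta$.

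A strong feature contributes at least $1/(1+r\delta)$ to $\Psi_r$. With $P_{jj}=1/\delta$, it contributes exactly $1/(1+\delta)$ to both $\Psi_1$ and $\operatorname{tr}T$. A weak feature contributes at most $\delta$ to $b$. Adding $\delta I$ to $\Sigma_\beta$ increases $b$ by at most $\delta\operatorname{tr}\Sigma_x$. Choose a rational $\delta$, independent of $N$, so small that these errors, those of Lemma 7, and $n\sigma^2$ total at most $\theta\eta N$.

*Satisfiable case.* Use the weights of Step 2, with weight $1/\delta$ on the strong features and, initially, zero on the weak ones. By (6),
$$n\sigma^2+\Psi_1\le n-2\theta\eta N,\qquad0<n-\operatorname{tr}T\le13\theta\eta N\le\eta N.$$
Give the weak features a common positive weight so that $\operatorname{tr}T=n$. This does not increase $b$, and it increases $v$ by at most $\eta^2N\le\theta\eta N$. By (3), the resulting ridgeless estimator has risk at most $1$.

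*Unsatisfiable case.* Lemma 7(a) and (7) give, for every $P$,
$$\Psi_r(P)\ge n+\big(g(1-r/K)-O(\theta)\big)\eta N.$$
This exceeds $n$ when $\theta$ is small enough. By (3), $\mathrm{OPT}\ge r>\rho$. ∎

### B.3 Proof of Theorem 4

Take an instance of Fact 2(a) with vertex set $V$. We may assume $k\le|V|=2N/3$ and $c_*N\ge4$.

Use orthonormal vectors $x_e$ for the edges and $s_i$ for the vertices. The atoms are $s_i$ for $i\in V$, and $x_e+s_i$ for $i\in e$. Thus $p=8N/3$. With independent standard Gaussian variables $\zeta_e$, set
$$\beta_{e,i}=\tfrac12\zeta_e,\qquad\beta_i=-\tfrac12\sum_{e\ni i}\zeta_e.$$
Then $H\beta=\sum_e\zeta_ex_e$ and $\operatorname{tr}\Sigma_\beta=N$. The vertex-edge incidence matrix has squared norm $6$, so $L\le2+6/3=4$.

The row and column sums of $H$ are at most $4$ and $2$, so $\|H\|^2\le8$. Take $\Sigma_x=H^\top H+\delta I$ with rational $\delta\in[9/\kappa,10/\kappa]$. Then $\kappa_x\le\kappa$ for $\kappa\ge10$. Set $\sigma=0$ and $n=N+k+\lceil c_*N/4\rceil$, so that
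$$n\le N+k+c_*N/2<p.$$

**Small cover.** Suppose there is a cover of size at most $k$, and assign each edge $e$ to an endpoint $i(e)$ in it. Define $\beta'_{e,i(e)}=\zeta_e$ and $\beta'_i=-\sum_{e:\,i(e)=i}\zeta_e$, with all other entries zero. Then $H\beta'=H\beta$ and $\mathbb E\|\beta'\|^2=2N$. Moreover, $\beta'$ is supported on a fixed set $S$ of at most $N+k$ features.

Let $P_{jj}\to\infty$ on $S$ and $P_{jj}\to0$ elsewhere. Then $T$ tends to the projection onto the span of the columns of $\Sigma_x^{1/2}$ indexed by $S$. In the limit, $v=\operatorname{tr}T\le N+k$ and
$$b\le\mathbb E\|\Sigma_x^{1/2}(\beta-\beta')\|^2=\delta\,\mathbb E\|\beta-\beta'\|^2\le6\delta N.$$
Hence $\mathrm{OPT}\le24\delta/c_*$.

**No small cover.** Suppose every cover has size at least $k+c_*N$. Put $\alpha=c_*/144$ and $c_1=c_*\alpha^2/16$, and let $\kappa$ be large enough that $6\sqrt\delta\le c_1$. We show that $b(P)\le c_1N$ forces $v(P)\ge n$.

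If $b(P)\le c_1N$, Lemma 7(a) gives weights $w$ with $\sum_e\|E_wx_e\|^2\le2c_1N$. Call $e$ *good* if $x_e^\top E_wx_e\le\alpha$. At most $2c_1N/\alpha^2=c_*N/8$ edges are not good.

For a good edge $e=\{i,j\}$, (4) gives $1+w_{e,i}+w_{e,j}\ge1/\alpha$. So one of the two weights, say $w_{e,i}$, is at least $1/(4\alpha)$. By (4) again, $(x_e+s_i)^\top E_w(x_e+s_i)\le4\alpha$. The triangle inequality then gives $s_i^\top E_ws_i\le9\alpha$.

The vertices with $s_i^\top E_ws_i\le9\alpha$ therefore cover all good edges, so there are at least $k+7c_*N/8$ of them. Counting the good edges as well, at least $N+k+3c_*N/4$ diagonal entries of $E_w$ are at most $9\alpha$. Since $E_w$ has fewer than $2N$ rows and $(1-9\alpha)^2\ge1-18\alpha$,
$$v(P)\ge v^H(w)\ge N+k+\tfrac34c_*N-36\alpha N=N+k+\tfrac12c_*N\ge n.$$

Every $P$ of finite risk thus has $b(P)>c_1N$, and $\mathrm{OPT}\ge c_1N/n\ge c_1/3$. The ratio between the two cases is at least $c_1c_*\kappa/720$. ∎

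## C Proofs omitted in Section 6

In this appendix, all constants in $O(\cdot)$ are absolute and $\varepsilon$ is sufficiently small.

### C.1 Proof of Theorem 5

Rescale the features by rational factors so that the diagonal entries of $C$ lie in $[1,1+\varepsilon]$. Up to a common factor, the squared scaling factors differ from the optimal ones by at most $(1+\varepsilon)^2$. Hence $C=I+F$ with $\|F\|=O(\varepsilon)$. Rescaling acts on each $u_i$ by an increasing diffeomorphism of $[0,1]$, so it preserves stationarity.

**Lemma 8.** *There is an absolute constant $C_1$ such that, for all $u,u'\in[0,1]^p$,*
$$v(u')\ge v(u)+\nabla v(u)\cdot(u'-u),$$
$$(1+C_1\varepsilon^4)\,b(u')\ge b(u)+\nabla b(u)\cdot(u'-u).$$

*Proof.* Let $U=\operatorname{diag}(u)$ and $J=(I+FU)^{-1}=I+O(\varepsilon)$. Then $Q=UJ=J^\top U$. Use primes for quantities at $u'$, and put $\Delta=U'-U$. The resolvent identity gives
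$$Q'-Q=J'^\top\Delta J=J^\top\Delta J-Z,\qquad Z=J^\top\Delta FJ'^\top\Delta J.$$
The term $J^\top\Delta J$ is the derivative of $Q$ in the direction $u'-u$.

Since $v=\|I-C^{1/2}QC^{1/2}\|_F^2$ is quadratic in $Q$,
$$v(u')-v(u)-\nabla v(u)\cdot(u'-u)=\|C^{1/2}(Q'-Q)C^{1/2}\|_F^2+2\operatorname{tr}(TC^{1/2}ZC^{1/2}).$$
The first term is at least $\|\Delta\|_F^2/4$. The second is $O(\varepsilon)\|\Delta\|_F^2$, because $\|T\|\le1$. This proves the first inequality.

For the second, let $\Gamma=\Sigma_\beta^{1/2}$, $G=J\Gamma$ and $X=\|\Delta G\|_F$. Then $Q\Gamma=UG$ and $b=\|C^{1/2}Q\Gamma\|_F^2$, so
$$b(u')-b(u)-\nabla b(u)\cdot(u'-u)=\|C^{1/2}J'^\top\Delta G\|_F^2-2\big\langle\Delta JCUG,\ FJ'^\top\Delta G\big\rangle_F.\tag{11}$$
The first term lies in $[X^2/4,\,4X^2]$. In particular, $\sqrt{b(u)}\le\sqrt{b(u')}+2X$.

The matrices $\Delta$ and $U$ commute and have norm at most one, and $JC=I+O(\varepsilon)$. Therefore
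$$\|\Delta JCUG\|_F\le\|U\Delta G\|_F+O(\varepsilon)\|UG\|_F\le2X+O(\varepsilon)\sqrt{b(u')}.$$
It follows that (11) is at least
$$\big(\tfrac14-O(\varepsilon)\big)X^2-O(\varepsilon^2)X\sqrt{b(u')}\ \ge\ -O(\varepsilon^4)\,b(u').\qquad∎$$

**Stationary points.** Let $r=R(u)<\infty$. Then $\nabla R=(\nabla b+r\nabla v)/(n-v)$ at $u$. If $\nabla R(u)\cdot(u'-u)\ge0$, Lemma 8 gives
$$(1+C_1\varepsilon^4)b(u')+rv(u')\ge b(u)+rv(u)=rn-n\sigma^2.$$
Rearranging, we obtain
$$\nabla R(u)\cdot(u'-u)\ge0\quad\Longrightarrow\quad R(u)\le(1+C_1\varepsilon^4)R(u').\tag{12}$$
This proves the first assertion.

**Algorithm.** If $v(u)<n$, then $\|E\|\ge1-\sqrt{n/p}\ge1/(2p)$, and so $\|U\|\ge1/(4p)$. Using $Q=J^\top U$,
$$b(u)\ge\tfrac14\|U\Gamma\|_F^2\ge\frac{\min_iD_{ii}}{64p^2}.$$
Also $\mathrm{OPT}\le\sigma^2+\operatorname{tr}(\Sigma_x\Sigma_\beta)/n$, by letting $P\to0$. Thus, at a point of risk at most $(1+\varepsilon^4)\mathrm{OPT}$, both the numerator and the denominator of (1) are at least $2^{-\mathrm{poly}}$, where poly denotes a polynomial in the input length. The functions $b$ and $v$ are $2^{\mathrm{poly}}$-Lipschitz. Hence there is a cube $\mathcal K\subset[0,1]^p$ of side $2^{-\mathrm{poly}}$ on which $R\le(1+2\varepsilon^4)\mathrm{OPT}$.

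Run the central-cut ellipsoid method [GLS88, Section 3.2], with the following cut at a center $u$:

- If $u\notin(0,1)^p$, use a coordinate direction that keeps $[0,1]^p$.
- Otherwise, if $v(u)\ge n$, use $\nabla v(u)$.
- Otherwise, record $u$ and use $\nabla R(u)$, stopping if it is zero.

These vectors are rational and computable in polynomial time. Cuts of the first two kinds keep $\mathcal K$, the second by Lemma 8. By (12), a cut of the third kind is nonzero and keeps $\mathcal K$ unless
$$R(u)\le(1+C_1\varepsilon^4)(1+2\varepsilon^4)\,\mathrm{OPT}.$$
After polynomially many steps the ellipsoid has smaller volume than $\mathcal K$. So some recorded point satisfies this bound, and we output the best one. ∎

### C.2 Proof of Theorem 6

We construct instances with $\kappa_x\le1+10\varepsilon$ for rational $\varepsilon$, which suffices after changing the constants.

**Construction.** Take an instance of Fact 2(b), with vertex set $V$ and $0\le k\le N$. Let $\alpha\in(0,1)$ be a small rational absolute constant, and let $f=\lceil1/(\alpha\varepsilon^3)\rceil$.

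With $e_i$ the standard basis of $\mathbb R^V$, form a matrix with rows $e_i-e_j$ and $e_j-e_i$ for each edge $\{i,j\}$, and a row $\alpha e_i$ for each vertex. Repeat every row $f^2$ times and multiply by $\varepsilon/f$. The resulting matrix $F$ has $M=8f^2N/3$ rows and satisfies
$$F^\top\mathbf 1=\varphi\mathbf 1\ \text{ with }\ \varphi=\varepsilon\alpha f,\qquad\|Ft\|^2=\varepsilon^2\Big(2\sum_{\{i,j\}}(t_i-t_j)^2+\alpha^2\|t\|^2\Big),\tag{13}$$
where the sum is over edges. In particular, $\|F\|\le4\varepsilon$. In dimension $p=M+|V|$, define
$$\Sigma_x^{-1}=C=\begin{pmatrix}I&F\\F^\top&I\end{pmatrix},\qquad\beta_\star=\begin{pmatrix}\mathbf 1\\ \frac12F^\top\mathbf 1\end{pmatrix}.$$
Then $\kappa_x\le(1+4\varepsilon)/(1-4\varepsilon)\le1+10\varepsilon$.

Write $(I+P)^{-1}=\operatorname{diag}(u,t)$, with $u\in(0,1)^M$ and $t\in(0,1)^V$. Set $x=u-\frac12\mathbf 1$, $U=\operatorname{diag}(u)$ and $\Theta=\operatorname{diag}(t)$. All estimates below are uniform in $P$.

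**The term $b$.** Let $(z_1,z_2)=Q\beta_\star$. The equations $(C+P)(z_1,z_2)=\beta_\star$ give
$$z_1=u-UFz_2,\qquad z_2=-(I-\Theta F^\top UF)^{-1}\Theta F^\top x.$$
Thus $\|z_2\|=O(\varepsilon\|x\|)$ and $\|z_2+\Theta F^\top x\|=O(\varepsilon^3\|x\|)$. The entries of $(I-U)u$ are $\frac14-x_j^2$, and $|x_j|\le\frac12$. Hence
$$\begin{aligned}b&=\|u+(I-U)Fz_2\|^2+\|z_2\|^2-\|Fz_2\|^2\\&=\|u\|^2+\tfrac12\mathbf 1^\top Fz_2+O(\varepsilon^2\|x\|^2)\\&=\|u\|^2-\tfrac\varphi2\langle Ft,x\rangle+O\big(\varepsilon^2\|x\|^2+\varphi\varepsilon^3\sqrt N\,\|x\|\big).\end{aligned}$$

**The term $v$.** The matrix $T$ has the same eigenvalues as $P^{1/2}QP^{1/2}$. The latter differs from $P(I+P)^{-1}$ by a matrix of rank at most $2|V|$, and both have spectrum in $[0,1]$. Consequently,
$$v=\|\mathbf 1-u\|^2+O(N),\qquad\operatorname{tr}T=\sum_j(1-u_j)+O(N).$$

**Minimization.** We have $\varphi\varepsilon^3\sqrt N\|x\|\le\varepsilon^2\|x\|^2+\varphi^2\varepsilon^4N$ and $\varphi^2\varepsilon^4\ge1$. Adding the two expansions gives
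$$\Psi_1(P)=\frac M2+\big(2+O(\varepsilon^2)\big)\|x\|^2-\frac\varphi2\langle Ft,x\rangle+O(\varphi^2\varepsilon^4N).$$
For fixed $t$, the infimum over $x$ is therefore
$$\frac M2-\frac{\varphi^2}{32}\|Ft\|^2+O(\varphi^2\varepsilon^4N).$$
The lower bound follows by completing the square. The upper bound follows by taking $x=\varphi Ft/8$, which is admissible because its entries have absolute value at most $\alpha\varepsilon^2/8$.

By convexity, the supremum of $\sum_{\{i,j\}}(t_i-t_j)^2$ over $(0,1)^V$ equals the size $\mathrm{MC}$ of the maximum cut. With $h=\alpha^2f^2\varepsilon^4/16$, equation (13) gives
$$\inf_P\Psi_1(P)=\frac M2-h\Big(\mathrm{MC}+O\big((\alpha^2+\varepsilon^2)N\big)\Big).$$
Choose $\alpha$ and $\varepsilon_0$ so that the error term in parentheses has absolute value at most $c_*N/4$.

**The gap.** Set $n=3M/4=2f^2N$, and define $\sigma^2$ by
$$n(1-\sigma^2)=\frac M2-h\Big(k-\frac{c_*N}2\Big).$$
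Since $hN\le n/32$, we have $|\sigma^2-\frac13|\le\frac1{32}$, so this is a valid instance.

If $\mathrm{MC}\ge k$, then $n\sigma^2+\inf_P\Psi_1<n$, and (3) gives $\mathrm{OPT}\le1$. The solution found above has $\operatorname{tr}T=(\frac12+O(\varepsilon^2))M<n$, so it has $\lambda>0$.

If $\mathrm{MC}\le k-c_*N$, then $n\sigma^2+b+v\ge n+hc_*N/4$ for every $P$. Whenever $v<n$,
$$R(P)\ge1+\frac{hc_*N}{4(n-v)}\ge1+\frac{c_*\alpha^2}{128}\,\varepsilon^4.$$
This proves the theorem. ∎
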